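\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\proc}[1]{\textnormal{\textsf{#1}}}

\title{Strategy Iteration with Eventual Quadratic Convergence on Concurrent
Stochastic Reachability and Safety Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a strategy iteration algorithm for finite concurrent stochastic games
with reachability and safety objectives. It keeps a memoryless strategy for each
player together with a guarantee that never gets worse, and so it has a stopping
criterion. One iteration solves polynomially many linear programs. On every
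game, with no assumption on end components or degeneracy, the algorithm reaches
precision $\varepsilon$ within $k_0+\lceil\log\log(1/\varepsilon)\rceil$
iterations, where $k_0$ depends only on the game. It also does so within
$O(n^2\gamma^{-1}\log(n/(\gamma\varepsilon)))$ iterations, where $n$ is the
number of states and $\gamma$ is the least distance between two distinct values.
Both $k_0$ and $1/\gamma$ can be doubly exponential in the size of the game. The
quadratic rate is possible because end components disappear when both players
spread their probability over all moves that occur in locally optimal play.
\end{abstract}

\section{Introduction}

In a \emph{concurrent stochastic game}~\cite{AHK}, two players move a token on a
finite graph. In each round they pick moves at the same time, and the pair of
moves selects the distribution of the next state. Player~$\R$ wants to
\emph{reach} a target, and player~$\Sa$ wants to stay \emph{safe} from it
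forever. These games have a value~\cite{Everett}, which may be irrational.
Player~$\Sa$ has optimal memoryless strategies, whereas player~$\R$ may have only
$\varepsilon$-optimal ones. The classical methods for approximating the value are
\emph{value iteration} (VI)~\cite{AM} and \emph{strategy iteration}
(SI)~\cite{CAH13}. They have two weaknesses.

First, they approximate the reachability value only from below. A stopping
criterion also needs upper bounds, which for SI means good strategies of
player~$\Sa$. The safety SI of~\cite{CAH09} does not always converge to the
value~\cite{CAH13}. The preprint~\cite{CAH12} restores convergence by searching
through strategies with bounded denominators and raising the bound step by step.
Eisentraut, K\v{r}et\'insk\'y and Rotar~\cite{EKR} proposed to obtain stopping
criteria for both VI and SI by \emph{deflating} end components. Grobelna,
K\v{r}et\'insk\'y and Weininger~\cite{GKW} showed that this deflation can fail to
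converge, and gave a correct one for VI. They did not repair the SI
of~\cite{EKR}, whose proof relies on the same deflation.

Second, the classical methods are slow. On the hide-or-run game~\cite{AHK}, which
has one non-absorbing state, their error after $k$ iterations is $\Theta(1/k)$.
With $n$ states and $m$ moves they can need $2^{m^{\Omega(n)}}$ iterations even
for constant precision~\cite{HIM}. The upper bounds of~\cite{GKW} do not change
this.

We address both weaknesses. Our SI converges for both players, and on every game
its error bound is eventually squared in each iteration. To our knowledge, no VI
or SI with a superlinear rate on all concurrent reachability games was known.

\paragraph*{Our Approach}
A natural way to get a quadratic rate is to solve the matrix game at every state
and to evaluate the resulting \emph{pair} of strategies. This is Newton's method
for the Bellman equation~\cite{PA}. It meets three obstacles. It need not converge
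globally, even with discounting~\cite{Wal}. Inside an end component, a locally
optimal pair can circle forever, which makes the Newton system singular. Finally,
a pair of strategies does not bound the value from either side.

For global convergence we use a deflation that lowers a set of states to one
common level. It needs no analysis of end components or exits, and a concavity
argument shows that it converges geometrically. To avoid singular systems, we let
both players use \emph{all} moves that occur in some locally optimal strategy.
The play then terminates almost surely. We show that the error of evaluating such
a pair is quadratic, however degenerate the matrix games are. To obtain bounds,
we bend the estimate by a slightly concave function for player~$\Sa$ and by a
slightly convex one for player~$\R$.

Let $n$ be the number of non-absorbing states and $\gamma$ the least distance
between distinct values, including $0$ and $1$. Our results are the following.
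\begin{itemize}
\item We give an anytime SI for both players whose iterations consist of
  polynomially many linear programs (Theorem~\ref{thm:correct}).
\item It stops within $O(n^2\gamma^{-1}\log(n/(\gamma\varepsilon)))$ iterations
  (Theorem~\ref{thm:rate}). The transition probabilities enter only through
  $\gamma$. The hard games of~\cite{HIM} have $\gamma=1$.
\item It also stops within $k_0+\lceil\log\log(1/\varepsilon)\rceil$ iterations,
  where $k_0$ depends only on the game (Theorem~\ref{thm:rate}). For anytime
  methods built from linear programs, this dependence on $\varepsilon$ is optimal
  up to a constant factor (Proposition~\ref{prop:opt}).
\end{itemize}
We count linear programs rather than bit operations. The constant $k_0$ can be
doubly exponential, and a variant makes it singly exponential
(Corollary~\ref{cor:warm}). We do not obtain a polynomial bound on it.

\paragraph*{Further Related Work}
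Asadi, Chatterjee, Ibsen-Jensen and Totzke~\cite{ACIT} approximate the values in
time polynomial in the size of the game and $\log(1/\varepsilon)$. Their
dependence on the game is far better than ours, but their theorem provides
neither strategies nor a superlinear rate. For stopping games, comparing the
value with a rational is \textsf{PosSLP}-complete~\cite[Corollary~33]{Robust}.
Exact algebraic algorithms~\cite{HKLMT} allow fast refinement of the value once a
defining polynomial has been computed, but they are not anytime methods.

Several of our tools are borrowed. Deflation was introduced for turn-based games
in~\cite{KKKW}. Recognising a least fixpoint by the absence of a set that can be
lowered is the theme of~\cite{BEKP}. Lower bounds with strictly positive drift
are due to Everett~\cite{Everett}. Convex transformations of values are used to
create slack in~\cite{AC,ACIT}. Identifying active constraints by linear programs
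and then choosing interior multipliers is a technique of Wright~\cite{Wright} for
degenerate nonlinear programs.

\section{Stochastic Games}

\begin{definition}[Concurrent Game]
A \emph{concurrent game} $G$ has a finite set $S$ of states and, for each state
$s$, finite nonempty sets $\Gamma_\R(s)$ and $\Gamma_\Sa(s)$ of moves. For
$a\in\Gamma_\R(s)$ and $b\in\Gamma_\Sa(s)$, the next state is drawn from a
rational distribution $T(s,a,b)$ on $S$.
\end{definition}

\paragraph*{Semantics.}
A (memoryless) \emph{strategy} assigns to each state a distribution over the
player's moves. We write $\rho$ for strategies of $\R$ and $\sigma$ for
strategies of $\Sa$. All guarantees below hold against history-dependent
opponents as well.

\paragraph*{Reachability and Safety Objectives.}
The target is an absorbing state $\top$. Let $v^{\rho,\sigma}(s)$ be the
probability of reaching $\top$ from $s$, and let
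$v^\sigma=\sup_\rho v^{\rho,\sigma}$. The \emph{value} is
$v=\inf_\sigma v^\sigma$, and the safety value is $1-v$. The states of value $0$,
together with a safe strategy for them, are found by a graph
algorithm~\cite{AHK}. We merge them into one absorbing state $\bot$. Thus $v>0$
on $I=S\setminus\{\top,\bot\}$.

Let $n=|I|\ge1$, let $m$ be the largest number of moves of a player at a state,
and let $|G|$ be the encoding length. Put
\[
\gamma=\min\{|v(s)-v(t)| : s,t\in S,\ v(s)\ne v(t)\}.
\]
Logarithms have base $2$, $\|\cdot\|$ is the maximum norm, and inequalities
between vectors or matrices hold entrywise.

\paragraph*{Valuations.}
A \emph{valuation} is a map $z\colon S\to\mathbb R$ with $z(\top)=1$ and
$z(\bot)=0$. For $s\in I$ and $X\subseteq I$, the \emph{drift matrix} and the
\emph{exit matrix} are
\begin{align*}
A_s(z)(a,b)&=\sum_{t\in S}T(s,a,b)(t)\,\bigl(z(t)-z(s)\bigr),\\
E_s^X(a,b)&=\sum_{t\notin X}T(s,a,b)(t).
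\end{align*}
We write $\val A$ for the value of the matrix game $A$, in which the row player
maximises. Three properties follow directly from the definitions.
\begin{description}
\item[(D1)] The entries of $A_s(z)$ and $A_s(z')$ differ by at most $2\|z-z'\|$.
\item[(D2)] If $z'\le z$ and $z'(s)=z(s)$, then $A_s(z')\le A_s(z)$.
\item[(D3)] If $s\in X$, then $A_s(z-\eta\one_X)=A_s(z)+\eta E_s^X$.
\end{description}
A valuation $z\ge0$ is \emph{inductive} if $\val A_s(z)\le0$ for all $s\in I$. A
strategy $\sigma$ with $A_s(z)\sigma(s)\le0$ for all $s\in I$ is a \emph{witness}
for $z$. We use two standard facts~\cite{Puterman,Everett,AM}.
\begin{description}
\item[(F1)] $v^\sigma$ is the least nonnegative valuation with witness $\sigma$.
  Hence it is computed by a linear program, and every inductive valuation is at
  least $v$.
\item[(F2)] $\val A_s(v)=0$ for all $s\in I$.
\end{description}

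\paragraph*{End Components.}
An \emph{end component} is a set of states that the players can jointly keep the
play in while visiting all of its states. Because of end components, $v$ is in
general not the only solution of the equations in (F2). The following lemma
replaces all explicit reasoning about them.

\begin{lemma}\label{lem:min}
For every nonempty $X\subseteq I$ and every $\eta>0$ there is an $s\in X$ with
$\val\bigl(A_s(v)+\eta E_s^X\bigr)>0$.
\end{lemma}

\begin{proof}
If the claim fails for $\eta$, it fails for all smaller $\eta$, so we may assume
$\eta\le\min_{s\in I}v(s)$. Then $v-\eta\one_X$ is inductive, by (D3) on $X$ and
by (D2) and (F2) elsewhere. This contradicts (F1). \qed
\end{proof}

\section{Bounds on the Value}\label{sec:bounds}

This section gives one procedure for each player. Full proofs are in
Appendix~\ref{app:bounds}. We illustrate the procedures on a variant of
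hide-or-run.

\begin{example}\label{ex:run}
There is one state $s\in I$, with the following successors.
\[
\begin{array}{c|cc}
 & \text{wait} & \text{throw}\\\hline
\text{hide} & s & \top\\
\text{run} & \ \tfrac12\top+\tfrac12\bot\ & \bot
\end{array}
\]
The value is $1/2$, but every $z(s)\in[1/2,1]$ satisfies $\val A_s(z)=0$. If
$\sigma$ always throws, then $v^\sigma(s)=1$, and $\sigma$ is optimal in the
matrix game $A_s(v^\sigma)$. So local improvement alone is stuck.
\end{example}

\subsection{Lower Bound}

A valuation $L\ge0$ is \emph{progressive} with witness $\rho$ if all entries of
$\rho(s)\tr A_s(L)$ are positive for every $s\in I$ with $L(s)>0$.

\begin{lemma}[cf.~\cite{Everett}]\label{lem:everett}
If $L$ is progressive with witness $\rho$, then from every state $s$ the strategy
$\rho$ reaches $\top$ with probability at least $L(s)$ against every opponent.
\end{lemma}

Algorithm~\ref{alg:certify} turns an estimate $z$ of the value into a valuation
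with positive drift. It identifies nearly equal entries of $z$ and bends the
result convexly. It then lowers a shrinking set of states by shrinking amounts.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Function{\proc{CERTIFY}}{$z,\tau,\kappa$}
\State link $s,t\in S$ if $|z(s)-z(t)|\le\tau$; call the connected components
  \emph{groups}
\For{$s\in I$}
  \State $x:=1$ if $\top$ is in the group of $s$, else the minimum of $z$ on that
    group
  \State $w(s):=x-\kappa x(1-x)$
\EndFor
\State $w(\top):=1$;\quad $w(\bot):=0$;\quad $X:=I$;\quad $\eta:=\kappa/2$
\While{$X\ne\emptyset$}
  \State $w:=w-\eta\one_X$
  \State pick $s\in X$ with $g:=\val A_s(w)>0$; \textbf{fail} if there is none
  \State $X:=X\setminus\{s\}$;\quad $\eta:=\min(\eta,g)/2$
\EndWhile
\State \Return $w$
\EndFunction
\end{algorithmic}
\caption{A lower bound from an estimate}\label{alg:certify}
\end{algorithm}

\begin{lemma}\label{lem:certify}
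Let $z$ be a valuation with $0\le z\le1$, and let $0<\kappa\le1/2$.
\begin{enumerate}
\item If $\proc{CERTIFY}(z,\tau,\kappa)$ returns $w$, then $\val A_s(w)>0$ for
  all $s\in I$.
\item If $\|z-v\|\le d$, $2d\le\tau<\gamma/2$ and $3d\le\kappa\gamma^2$, then it
  returns some $w$ with $\|w-v\|\le2\kappa$.
\end{enumerate}
\end{lemma}

\emph{Proof Sketch.} Under the assumptions of item~2, the groups are the sets of
states of equal value. After bending, each drift matrix dominates a positive
multiple of $A_s(v)$. Lemma~\ref{lem:min} then always supplies a state to pick.

\subsection{Upper Bound}

Write $z[X\mapsto\theta]$ for the valuation that equals $\theta$ on $X$ and $z$
elsewhere. Algorithm~\ref{alg:deflate} looks for a set of states that can be
lowered to a common level, so that the valuation stays inductive and some entry
drops by $\eta$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
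\Function{\proc{DEFLATE}}{$z,\eta$}
\For{$t\in I$ with $z(t)\ge\eta$}
  \State $\theta:=z(t)-\eta$;\quad $X:=\{s\in I: z(s)>\theta\}$
  \While{some $s\in X$ has $\val A_s(z[X\mapsto\theta])>0$}
    \State $X:=X\setminus\{s\}$
  \EndWhile
  \If{$t\in X$} \Return $z[X\mapsto\theta]$ \EndIf
\EndFor
\State \textbf{fail}
\EndFunction
\end{algorithmic}
\caption{Lowering an upper bound}\label{alg:deflate}
\end{algorithm}

\begin{lemma}\label{lem:deflate}
Let $z\le1$ be inductive and let $\eta>0$.
\begin{enumerate}
\item If $\proc{DEFLATE}(z,\eta)$ returns $z'$, then $z'$ is inductive,
  $z'\le z$, and $z'(t)=z(t)-\eta$ for some $t\in I$.
\item If it fails, then $\|z-v\|\le n\eta/(2\gamma)$.
\end{enumerate}
\end{lemma}

\emph{Proof Sketch.} Plot $z(s)$ against $v(s)$. Touch these points from above
with a concave function that has a kink at every value in $(0,1)$. At the point
of contact, the kink leaves room to lower the states of that value.

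\begin{example}
In Example~\ref{ex:run}, let $z(s)=1$ and $\eta=1/16$. Then \proc{DEFLATE}
returns $z'(s)=15/16$. In $A_s(z')$ the only optimal move of $\Sa$ is to wait.
Evaluating this strategy gives the value $1/2$.
\end{example}

\section{Strategy Iteration}\label{sec:si}

We first describe the step that yields the quadratic rate and then the whole
algorithm. Full proofs are in Appendix~\ref{app:si}.

\paragraph*{Essential Moves.}
A move at $s\in I$ is \emph{essential} if some optimal strategy of the matrix
game $A_s(v)$ uses it. By strict complementarity for matrix games~\cite{BKS,GT}
and (F2), there are optimal strategies $\rho_s^\circ$ and $\sigma_s^\circ$ whose
supports are exactly the essential moves, and such that
\begin{itemize}
\item $A_s(v)\sigma_s^\circ$ is zero on essential rows and negative on all other
  rows, and
\item $(\rho_s^\circ)\tr A_s(v)$ is zero on essential columns and positive on all
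  other columns.
\end{itemize}

\begin{lemma}\label{lem:absorb}
From every state of $I$, a path of at most $n$ transitions, each possible under a
pair of essential moves, leads to $\top$ or $\bot$.
\end{lemma}

\begin{example}
In Example~\ref{ex:run}, the rows of $A_s(v)$ are $(0,\frac12)$ for hide and
$(0,-\frac12)$ for run. The pair (hide, wait) is optimal in this matrix game, but
it never terminates, and evaluating it gives $0$. The essential moves are hide,
run and wait. Any pair that uses exactly these moves terminates and gives $1/2$.
\end{example}

Let $M_s$ be the submatrix of $A_s(v)$ on the essential moves. Let $N_s$ be a
matrix with $M_sN_sM_s=M_s$, for instance the Moore--Penrose inverse. Fix an
integer $K\ge\max\{2,n,m,1/\gamma\}$ such that, for all $s\in I$,
\begin{itemize}
\item the entries of $N_s$ have absolute value at most $K$, and
\item all nonzero transition probabilities and all nonzero entries of
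  $\rho_s^\circ$, $\sigma_s^\circ$, $A_s(v)\sigma_s^\circ$ and
  $(\rho_s^\circ)\tr A_s(v)$ have absolute value at least $1/K$.
\end{itemize}
Every game has such a $K$. The algorithm knows neither $K$ nor $\gamma$.

\paragraph*{The Newton Step.}
Algorithm~\ref{alg:newton} first guesses the essential moves; we call its guesses
the \emph{kept} moves. Given these, the routine $\proc{CENTRE}(z,\delta)$ returns
a pair $(\rho,\sigma)$ as follows. At each $s\in I$ it considers the distributions
$y$ on the kept moves of $\Sa$ that satisfy $A_s(z)y\le\delta$ in all rows. It
takes as $\sigma(s)$ one that maximises the least probability of a kept move. It
chooses $\rho(s)$ in the same way among the distributions $x$ on the kept moves
of $\R$ that satisfy $x\tr A_s(z)\ge-\delta$ in all columns. Each choice is a
linear program. If one of them is infeasible, then \proc{CENTRE} and
\proc{NEWTON} fail.

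\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Function{\proc{NEWTON}}{$z,\tau$}
\For{$s\in I$}
  \State keep $b\in\Gamma_\Sa(s)$ if some distribution $y$ has
    $A_s(z)y\le\tau^3$ and $y(b)\ge\tau$
  \State keep $a\in\Gamma_\R(s)$ if some distribution $x$ has
    $x\tr A_s(z)\ge-\tau^3$ and $x(a)\ge\tau$
\EndFor
\State $(\rho_1,\sigma_1):=\proc{CENTRE}(z,\tau^3)$;\quad
  $z_1:=v^{\rho_1,\sigma_1}$
\State $(\rho_2,\sigma_2):=\proc{CENTRE}(z_1,\tau^5)$;\quad
  $z_2:=v^{\rho_2,\sigma_2}$
\State $(\rho_3,\sigma_3):=\proc{CENTRE}(z_2,\tau^9)$
\State \Return $(z_2,\sigma_3)$
\EndFunction
\end{algorithmic}
\caption{Evaluating pairs of well-spread strategies}\label{alg:newton}
\end{algorithm}

\begin{lemma}\label{lem:centre}
Let the kept moves be the essential ones, and let $\|z-v\|\le\delta/2$ with
$0<\delta\le1/(4K^4)$. Then $\proc{CENTRE}(z,\delta)$ returns a pair
$(\rho,\sigma)$ with
\[
\|v^{\rho,\sigma}-v\|\le K^{3n+8}\delta^2
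\qquad\text{and}\qquad
\|v^\sigma-v\|\le K^4\delta .
\]
\end{lemma}

\emph{Proof Sketch.} The drift of $v$ at $s$ under the pair is
$\rho(s)\tr M_s\sigma(s)$. It equals $(\rho(s)\tr M_s)N_s(M_s\sigma(s))$, and both
outer factors are $O(\delta)$. By Lemma~\ref{lem:absorb}, this drift accumulates
only for a bounded expected time. For the second bound, $\sigma$ is a witness for
a slightly concave function of $v$.

\paragraph*{The Algorithm.}
Algorithm~\ref{alg:si} keeps a strategy $\sigma$ with $U=v^\sigma$, and a strategy
$\rho$ that is a witness for a progressive valuation $L$. It changes them by two
operations.
\begin{itemize}
\item $\proc{SWITCH}_\Sa(z)$: at every $s$ with $z(s)<U(s)$, replace $\sigma(s)$
  by an optimal column strategy of $A_s(z)$. Then set $U:=v^\sigma$.
\item $\proc{SWITCH}_\R(w)$: at every $s$ with $w(s)>L(s)$, replace $\rho(s)$ by
  an optimal row strategy of $A_s(w)$. Then set $L:=\max(L,w)$.
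\end{itemize}
If a call fails, the instructions that need its result are skipped. An
\emph{iteration} is one pass through the while loop.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Function{\proc{SI}}{$\varepsilon$}
\State choose any $\rho,\sigma$;\quad $U:=v^\sigma$;\quad
  $L:=\one_{\{\top\}}$;\quad $\tau:=1/2$
\While{$\|U-L\|>\varepsilon$}
  \If{$\proc{DEFLATE}(U,\tau^4)$ returns some $z$}
    \State $\proc{SWITCH}_\Sa(z)$
  \Else
    \State $\proc{SWITCH}_\R(\proc{CERTIFY}(U,\tau,\tau^3))$
    \State $(z,\sigma'):=\proc{NEWTON}(U,\tau)$
    \State $\proc{SWITCH}_\Sa(v^{\sigma'})$
    \State $\proc{SWITCH}_\R(\proc{CERTIFY}(z,\tau,\tau^9))$
    \State $\tau:=\tau^2$ if $\|U-L\|<\tau^8$, and $\tau:=\tau/2$ otherwise
  \EndIf
\EndWhile
\State \Return $\rho,\sigma,L,U$
\EndFunction
\end{algorithmic}
\caption{Strategy iteration with a stopping criterion}\label{alg:si}
\end{algorithm}

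\begin{theorem}[Correctness]\label{thm:correct}
Throughout Algorithm~\ref{alg:si}, the strategy $\rho$ reaches the target with
probability at least $L$, and $\sigma$ stays safe with probability at least
$1-U$. Moreover, $L$ never decreases and $U$ never increases. In particular
$L\le v\le U$, and the returned strategies are $\varepsilon$-optimal from every
state. One iteration solves $O(n^3+nm)$ linear programs, each with polynomially
many variables and constraints.
\end{theorem}

\begin{theorem}[Rate of Convergence]\label{thm:rate}
Let $G$ be any concurrent game and let $0<\varepsilon\le1/2$.
\begin{enumerate}
\item Algorithm~\ref{alg:si} stops within
  $(17n^2/\gamma)\,\lceil\log(4n/(\gamma^3\varepsilon))\rceil$ iterations.
\item Let $k_0=\lceil17n^2/\gamma\rceil\cdot\lceil(3n+12)\log K\rceil$ and
  $i\ge0$. If the algorithm performs $k_0+i$ iterations, then after them
  \[
  \|U-L\|\le2^{-2^i}.
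  \]
  Hence it stops within $k_0+\lceil\log\log(1/\varepsilon)\rceil$ iterations.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.} By Lemma~\ref{lem:deflate}, deflation succeeds
$O(n^2/\gamma)$ times for each $\tau$, and afterwards $U$ has error $O(\tau^4)$.
For small $\tau$, \proc{NEWTON} keeps exactly the essential moves. Its two
evaluations then have errors $O(\tau^6)$ and $O(\tau^{10})$, so both bounds come
within $O(\tau^9)$ of $v$. From then on, every iteration squares $\tau$.

\medskip
The safety strategies approach the set of optimal strategies at the same rate.

\begin{corollary}\label{cor:strat}
For every game there is a constant $C$ such that, throughout
Algorithm~\ref{alg:si}, the strategy $\sigma$ is within distance $C\|U-L\|$ of an
optimal safety strategy.
\end{corollary}

Deflation only serves to bring the estimate close to $v$, and another method can
take over this task. By \cite[Theorem~1.1]{ACIT}, a valuation within $2^{-a}$ of
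$v$ can be computed in time polynomial in $|G|$ and $a$. Consider the variant of
Algorithm~\ref{alg:si} that always runs the else-branch. It calls \proc{NEWTON} on
$U$ if the preceding iteration squared $\tau$. Otherwise it calls \proc{NEWTON} on
a valuation within $\tau^4$ of $v$, obtained from~\cite{ACIT}.

\begin{corollary}\label{cor:warm}
This variant maintains the guarantees of $\rho$ and $\sigma$ from
Theorem~\ref{thm:correct}. It satisfies item~2 of Theorem~\ref{thm:rate} with
$k_0=\lceil(3n+12)\log K\rceil$. Its calls to~\cite{ACIT} take total time
polynomial in $|G|$ and $\log K$, independently of $\varepsilon$. One can always
choose $K$ with $\log K\le2^{\mathrm{poly}(|G|)}$.
\end{corollary}

Finally, the term $\log\log(1/\varepsilon)$ cannot be avoided by methods of this
kind.

\begin{proposition}\label{prop:opt}
There is a game with $n=1$ and the following property. Suppose that a method
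starts from finitely many rationals that do not depend on $\varepsilon$. Suppose
also that each iteration performs a bounded number of arithmetic operations and
computes basic solutions of a bounded number of linear programs of bounded
dimensions. Then the method needs $\Omega(\log\log(1/\varepsilon))$ iterations to
produce a number within $\varepsilon$ of the value.
\end{proposition}

\section{Conclusion and Future Work}

Strategy iteration on concurrent reachability and safety games can be given a
stopping criterion and an eventually quadratic rate, using only linear programs.
Neither end components nor degenerate matrix games prevent this rate.

The main open question is the cost of reaching the quadratic phase. A method with
polynomially many arithmetic operations in $|G|$ and $\log\log(1/\varepsilon)$
would extend the \textsf{PosSLP} upper bound of~\cite{Robust} from stopping games
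to all games. Our bounds do not give this. We have also not implemented the
algorithm, and its behaviour in floating-point arithmetic remains to be studied.

\appendix

\section{Proofs for the Bounds on the Value}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:everett}}

Let $P=\{s\in I: L(s)>0\}$, and let $s_0,s_1,\dots$ be the play under $\rho$ and
any opponent. There is a $d>0$ such that, given the past, the expectation of
$L(s_{j+1})-L(s_j)$ is at least $d$ whenever $s_j\in P$. Otherwise it is
nonnegative, because $s_j$ is absorbing or $L(s_j)=0$. Since $L$ is bounded,
$\sum_j\Pr(s_j\in P)$ is finite. Furthermore,
\[
L(s_0)\le\mathbb E\,L(s_j)\le\Pr(s_j=\top)+\|L\|\Pr(s_j\in P).
\]
The right-hand side tends to the probability of reaching $\top$. \qed

\subsection{Proof of Lemma~\ref{lem:certify}}

\emph{Item 1.} When $s$ is picked, $\val A_s(w)=g>0$. The finitely many later
steps leave $w(s)$ unchanged and lower other entries by at most $g/2$, $g/4$, and
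so on. Hence each entry of $A_s(w)$ drops by less than $g$ in total.

\emph{Item 2.} At states of equal value, the entries of $z$ differ by at most
$2d\le\tau$. At states of different value, they differ by at least
$\gamma-2d>\tau$. So the groups are exactly the sets of states of equal value.

Let $\psi(x)=x-\kappa x(1-x)$, and let $w_0$ be the valuation $w$ before the while
loop. Then $w_0=\psi\circ\hat z$ for a valuation $\hat z$ that has entries in
$[0,1]$, is constant on each group, and satisfies $\|\hat z-v\|\le d$. On $[0,1]$
we have $1/2\le\psi'\le3/2$ and
\[
\psi(y)-\psi(x)=\psi'(x)(y-x)+\kappa(y-x)^2 .
\]
Put $\lambda_s=\psi'(v(s))$. We claim that
\begin{equation}\label{eq:convex}
w_0(t)-w_0(s)\ge\lambda_s\bigl(v(t)-v(s)\bigr)\qquad\text{for all }s\in I,\ t\in S.
\end{equation}
If $v(t)=v(s)$, both sides are zero. Otherwise we use
$\|w_0-\psi\circ v\|\le3d/2$. It shows that the left side exceeds the right side
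by at least $\kappa\gamma^2-3d\ge0$.

By \eqref{eq:convex}, $A_s(w_0)\ge\lambda_sA_s(v)$. Consider a moment at which a
state must be picked, and let $s\in X$. All sets lowered so far contain $s$. Hence
(D3) and $\lambda_s\le2$ give
\[
A_s(w)\ge A_s(w_0)+\eta E_s^X\ge\lambda_s\bigl(A_s(v)+\tfrac\eta2E_s^X\bigr).
\]
By Lemma~\ref{lem:min}, the last matrix has positive value for some $s\in X$. So
the procedure does not fail. The loop lowers each entry by less than $\kappa$, and
therefore $\|w-v\|\le d+\kappa/4+\kappa\le2\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:deflate}}

\emph{Item 1.} We have $0\le z'\le z$ and $z'(t)=z(t)-\eta$. The inequality
$\val A_s(z')\le0$ holds on $X$ because the while loop has ended. It holds on
$I\setminus X$ by (D2).

\emph{Item 2.} Call $Y\subseteq\{s\in I:z(s)>\theta\}$ a \emph{$\theta$-trap} if
$\val A_s(z[Y\mapsto\theta])\le0$ for all $s\in Y$. The while loop never removes a
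state of a $\theta$-trap $Y$. Indeed, as long as $Y\subseteq X$, we have
$z[X\mapsto\theta]\le z[Y\mapsto\theta]$ with equality on $Y$, and (D2) applies.

Let $e=\|z-v\|$ and assume $\eta\le2e\gamma/n$. It suffices to find a state $t$
with $\theta:=z(t)-\eta\ge0$ that lies in a $\theta$-trap, since \proc{DEFLATE}
then succeeds.

Let $V=v(S)\cap(0,1)$. Since $v\le z\le1$ and $e>0$, the error $e$ is attained at
a state whose value lies in $V$. Define
\[
F(x)=\sum_{c\in V}\min\{x(1-c),\ c(1-x)\}\qquad(0\le x\le1).
\]
This function is concave, vanishes at $0$ and $1$, and satisfies $0<F\le n/4$ on
$(0,1)$. Its slope drops by $1$ at each point of $V$.

Let $\kappa$ be the maximum of $(z(s)-v(s))/F(v(s))$ over the states with
$v(s)\in V$, and let $t$ attain it. Then $\kappa\ge4e/n$, and so
$\eta\le\kappa\gamma/2$. The concave function $\varphi(x)=x+\kappa F(x)$ satisfies
$z\le\varphi\circ v$, with equality at $t$. Let $c=v(t)$, and let $\lambda$ be the
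mean of the two one-sided slopes of $\varphi$ at $c$. These slopes differ by
$\kappa$, so concavity gives
\begin{equation}\label{eq:kink}
\varphi(x)\le z(t)+\lambda(x-c)-\tfrac\kappa2|x-c|\qquad(0\le x\le1).
\end{equation}

Put $\theta=z(t)-\eta$, $Y=\{s: v(s)=c,\ z(s)>\theta\}$ and
$z'=z[Y\mapsto\theta]$. Then $t\in Y$, and
\begin{equation}\label{eq:line}
z'(u)\le\theta+\lambda\bigl(v(u)-c\bigr)\qquad\text{for all }u\in S.
\end{equation}
For $v(u)=c$ this holds by the definition of $Y$. For $v(u)\ne c$ it follows from
\eqref{eq:kink}, because $\frac\kappa2|v(u)-c|\ge\kappa\gamma/2\ge\eta$.

Taking $u=\top$ in \eqref{eq:line} gives $\lambda>0$, since $\theta<1$. Taking
$u=\bot$ then gives $\theta\ge\lambda c>0$. For $s\in Y$, inequality
\eqref{eq:line} reads $z'(u)-z'(s)\le\lambda(v(u)-v(s))$. Thus
$A_s(z')\le\lambda A_s(v)$, and $\val A_s(z')\le0$ by (F2). So $Y$ is a
$\theta$-trap. \qed

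\section{Proofs for Strategy Iteration}\label{app:si}

\subsection{The Newton Step}

\begin{proof}[of Lemma~\ref{lem:absorb}]
Let $X$ be the set of states of $I$ from which no path of such transitions leads
to $\top$ or $\bot$. For $s\in X$, no pair of essential moves can leave $X$. So
$E_s^X\sigma_s^\circ$ is zero on the essential rows. The vector
$A_s(v)\sigma_s^\circ$ is zero on these rows and negative on all others. Hence,
for small $\eta>0$, we have $(A_s(v)+\eta E_s^X)\sigma_s^\circ\le0$ for all
$s\in X$. By Lemma~\ref{lem:min}, $X$ is empty. A shortest path has at most $n$
transitions. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:centre}]
By (D1), $\rho_s^\circ$ and $\sigma_s^\circ$ are feasible in the linear programs
of \proc{CENTRE}. So \proc{CENTRE} succeeds, and $\rho(s)$ and $\sigma(s)$ give
every essential move probability at least $1/K$. Again by (D1),
\begin{equation}\label{eq:near}
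A_s(v)\sigma(s)\le2\delta\qquad\text{and}\qquad\rho(s)\tr A_s(v)\ge-2\delta .
\end{equation}

\emph{First bound.} Restrict all vectors to the essential moves. Put
$q=M_s\sigma(s)$ and $p\tr=\rho(s)\tr M_s$. By \eqref{eq:near}, $q\le2\delta$.
Since $(\rho_s^\circ)\tr M_s=0$, we also have $(\rho_s^\circ)\tr q=0$. Therefore
$\rho_s^\circ(a)q(a)\ge-2\delta$ for every essential $a$, and
$\|q\|\le2K\delta$. Symmetrically, $p\ge-2\delta$ and $p\tr\sigma_s^\circ=0$ give
$\|p\|\le2K\delta$. So the drift of $v$ at $s$ under $(\rho,\sigma)$ satisfies
\[
|\rho(s)\tr M_s\sigma(s)|=|p\tr N_s\,q|\le m^2K(2K\delta)^2\le4K^5\delta^2 .
\]

Under $(\rho,\sigma)$, every transition that is possible under essential moves
has probability at least $K^{-3}$. By Lemma~\ref{lem:absorb}, from every state
the play is absorbed within $n$ steps with probability at least $K^{-3n}$. The
expected time to absorption is thus at most $nK^{3n}\le K^{3n+1}$. The difference
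$v^{\rho,\sigma}(s)-v(s)$ is the expected sum of the drifts of $v$ until
absorption. Its absolute value is at most
$4K^{3n+6}\delta^2\le K^{3n+8}\delta^2$.

\emph{Second bound.} Let $\kappa=4K^4\delta\le1$ and
$\varphi(x)=x+\kappa x(1-x)$. Then $0\le\varphi'\le2$ on $[0,1]$. Fix $s\in I$ and
any move $a$ of $\R$, essential or not. Let $\Delta$ be the random change of $v$
in one step from $s$ under $a$ and $\sigma(s)$. Entry $a$ of
$A_s(\varphi\circ v)\sigma(s)$ equals
\[
\varphi'(v(s))\,\mathbb E\Delta-\kappa\,\mathbb E\Delta^2 .
\]
If $\Delta=0$ almost surely, this is zero. Otherwise $|\Delta|\ge\gamma$ with
probability at least $K^{-2}$, and so $\mathbb E\Delta^2\ge K^{-4}$. By
\eqref{eq:near}, the entry is then at most $4\delta-\kappa K^{-4}=0$. Hence
$\sigma$ is a witness for $\varphi\circ v$. Now (F1) gives
$v\le v^\sigma\le\varphi\circ v\le v+K^4\delta$. \qed
\end{proof}

\begin{lemma}\label{lem:newton}
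Let $0<\tau\le\tau_*:=K^{-(3n+12)}$ and $\|z-v\|\le\tau^3/2$. Then
$\proc{NEWTON}(z,\tau)$ returns some $(z_2,\sigma_3)$,
$\proc{CERTIFY}(z_2,\tau,\tau^9)$ returns some $w$, and
$\|v^{\sigma_3}-w\|<\tau^8$.
\end{lemma}

\begin{proof}
Every essential move of $\Sa$ is kept, because $A_s(z)\sigma_s^\circ\le\tau^3$ by
(D1) and $1/K\ge\tau$. Conversely, let $b$ be inessential, and let a distribution
$y$ satisfy $A_s(z)y\le\tau^3$. Then $A_s(v)y\le2\tau^3$. The row vector
$(\rho_s^\circ)\tr A_s(v)$ is nonnegative and is at least $1/K$ at $b$. Hence
\[
y(b)/K\le(\rho_s^\circ)\tr A_s(v)\,y\le2\tau^3 .
\]
So $y(b)\le2K\tau^3<\tau$, and $b$ is not kept. The argument for $\R$ is
symmetric.

We can now apply Lemma~\ref{lem:centre} with $\delta=\tau^3$, $\tau^5$ and
$\tau^9$ in turn. Since $K^{3n+8}\tau\le K^{-4}\le1/2$, each bound below provides
the hypothesis for the next:
\begin{align*}
\|z_1-v\|&\le K^{3n+8}\tau^6\le\tau^5/K^4,\\
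\|z_2-v\|&\le K^{3n+8}\tau^{10}\le\tau^9/K^4,\\
\|v^{\sigma_3}-v\|&\le K^4\tau^9 .
\end{align*}
With $d=\tau^9/K^4$ and $\kappa=\tau^9$ we have $2d\le\tau<\gamma/2$ and
$3d\le\kappa/K^2\le\kappa\gamma^2$. By Lemma~\ref{lem:certify}, \proc{CERTIFY}
returns some $w$ with $\|w-v\|\le2\tau^9$. Finally, $(K^4+2)\tau^9<\tau^8$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:correct}}

Every argument $z$ of $\proc{SWITCH}_\Sa$ is inductive, by
Lemma~\ref{lem:deflate} or by (F1). Let $U'=\min(U,z)$. By (D2),
$A_s(U')\le A_s(z)$ at the switched states, and $A_s(U')\le A_s(U)$ at the others.
So the new $\sigma$ is a witness for $U'$, and by (F1) the new $U$ is at most
$\min(U,z)$.

The initial $L$ is progressive, since it vanishes on $I$. Every argument $w$ of
$\proc{SWITCH}_\R$ has $\val A_s(w)>0$ on $I$, by Lemma~\ref{lem:certify}. Let
$L'=\max(L,w)$. By (D2), $A_s(L')\ge A_s(w)$ at the switched states, and
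$A_s(L')\ge A_s(L)$ at the others. So $L'$ is progressive with the new $\rho$ as
witness. The guarantees follow from Lemma~\ref{lem:everett} and from
$U=v^\sigma$.

\proc{DEFLATE} solves $O(n^3)$ matrix games, \proc{CERTIFY} solves $O(n^2)$, and
\proc{NEWTON} solves $O(nm)$ linear programs. A switch solves at most $n$ matrix
games. Evaluating a strategy or a pair of strategies takes one linear program.
\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

A \emph{stage} is a maximal sequence of iterations that start with the same
$\tau$. It consists of successful deflations followed, unless the algorithm stops
first, by one run of the else-branch. In stage $j\ge1$ we have $\tau\le2^{-j}$.

At the start of every stage, $\|U-v\|\le16n\tau^4/\gamma$. In the first stage this
holds because $\tau^4=1/16$. If $\tau$ has just been halved,
Lemma~\ref{lem:deflate} gives $\|U-v\|\le n(2\tau)^4/(2\gamma)$. If it has just
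been squared, then $\|U-v\|\le\|U-L\|<\tau^4$. Each successful deflation lowers
the nonnegative sum $\sum_{s\in I}(U(s)-v(s))$ by at least $\tau^4$. So a stage
has at most $16n^2/\gamma+1\le17n^2/\gamma$ iterations.

On entering the else-branch, Lemma~\ref{lem:deflate} gives
\begin{equation}\label{eq:else}
\|U-v\|\le d:=n\tau^4/(2\gamma).
\end{equation}

\emph{Item 1.} Let $\tau\le\gamma^3\varepsilon/(4n)$. Then $2d\le\tau<\gamma/2$
and $3d\le\tau^3\gamma^2$. By Lemma~\ref{lem:certify},
$\proc{CERTIFY}(U,\tau,\tau^3)$ returns a valuation within $2\tau^3$ of $v$. After
the switch, $\|U-L\|\le d+2\tau^3\le3\tau^3\le\varepsilon$. So there are at most
$\lceil\log(4n/(\gamma^3\varepsilon))\rceil$ stages.

\emph{Item 2.} Let $j_*=\lceil(3n+12)\log K\rceil$. Stage $j_*$ ends after at most
$k_0$ iterations. In every stage $j\ge j_*$ we have $\tau\le\tau_*$, and
\eqref{eq:else} gives $\|U-v\|\le K^2\tau^4/2\le\tau^3/2$. So
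Lemma~\ref{lem:newton} applies. After the two switches,
$w\le L\le U\le v^{\sigma_3}$, and hence $\|U-L\|<\tau^8$.

The next stage therefore has the parameter $\tau'=\tau^2$, and it starts with
$\|U-v\|<(\tau')^4$. A successful deflation would produce an inductive valuation
that is below $v$ at some state, contradicting (F1). So this stage is a single
iteration. By induction, stage $j_*+i$ ends after at most $k_0+i$ iterations, and
its parameter is at most $\tau_*^{2^i}\le2^{-2^i}$. At its end
$\|U-L\|\le2^{-2^i}$, and this distance never increases. \qed

\subsection{Remaining Proofs}

\begin{proof}[of Corollary~\ref{cor:strat}]
We have $A_s(U)\sigma(s)\le0$, so (D1) gives $A_s(v)\sigma(s)\le2\|U-L\|$. By
Hoffman's theorem~\cite{Hoffman}, the distance from a point to the solution set
of a fixed feasible system of linear inequalities is at most a constant times its
largest violation. So $\sigma(s)$ is within $C\|U-L\|$ of a distribution
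$\sigma^*(s)$ with $A_s(v)\sigma^*(s)\le0$. The strategy $\sigma^*$ is a witness
for $v$, and thus optimal by (F1). \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:warm}]
The proof of Theorem~\ref{thm:correct} does not depend on the input of
\proc{NEWTON}. In the variant, this input is always within $\tau^4\le\tau^3/2$ of
$v$. By Lemma~\ref{lem:newton}, every iteration with $\tau\le\tau_*$ ends with
$\|U-L\|<\tau^8$ and squares $\tau$. This applies from iteration $j_*$ on, which
gives the rate. It also shows that~\cite{ACIT} is called at most $j_*$ times, and
only with $\tau>\tau_*/2$. This gives the time bound.

For the last claim, allow real $K$. The admissible $K$ form a nonempty,
upward-closed subset of $\mathbb R$. This set is defined by a first-order formula
over the reals that has size polynomial in $|G|$, bounded degree and two
quantifier blocks. The existential block chooses $v$, $\rho_s^\circ$,
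$\sigma_s^\circ$ and $N_s$. The universal block says that $v$ is at most every
nonnegative valuation that has a witness. Quantifier
elimination~\cite[Chapter~14]{BPR} describes the set by univariate integer
polynomials whose degrees and coefficient lengths are $2^{\mathrm{poly}(|G|)}$. By
Cauchy's root bound, the set contains an integer $K$ with
$\log K\le2^{\mathrm{poly}(|G|)}$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:opt}]
We use a state from the running example of~\cite{CAH12,EKR}, with successors
\[
\begin{pmatrix}\bot&\ \tfrac12s+\tfrac12\top\\ \top&\bot\end{pmatrix}.
\]
Its value $x$ satisfies $x=(1+x)/(3+x)$, so $x=\sqrt2-1$. By Cramer's rule, one
iteration multiplies the largest bit length by at most a constant $c$. After $k$
iterations, all denominators are therefore at most $2^{O(c^k)}$. A rational number
with denominator $q$ has distance at least $1/(4q^2)$ from $\sqrt2-1$. So error
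$\varepsilon$ requires $k=\Omega(\log\log(1/\varepsilon))$. \qed
\end{proof}

\end{document}
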